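# Limits of Velocity Tracking by Distributed Heat Sources for the Stationary Boussinesq Equations

Claude

*Autonomous unpublished manuscript*

The stationary Boussinesq equations are studied in a bounded three-dimensional Lipschitz domain with zero flux through each boundary component. The control is a distributed heat source of unrestricted size and sign. It is proved that the resulting steady velocities are dense in $L^r$, $1\le r<2$, among solenoidal fields with the prescribed boundary values, and nowhere dense for $2\le r\le4$. In the second range the least tracking error is identified with the value of a convex problem. No smallness of the data is required. For tracking a rigid rotation about the vertical axis in a ball with homogeneous data, heating is shown to reduce the $L^2$ error exactly when the Reynolds number exceeds 5.

## 1. Introduction

Heating and cooling are among the simplest means of acting on a viscous fluid, and optimal control of steady thermal convection has a large literature (see, e.g., [1–4]). Its main subjects are the existence of optimal controls, optimality systems, and numerical methods. Alekseev and Tereshko [5] considered problems in which every control is thermal while only the velocity or the vorticity is tracked. They proved uniqueness and stability when the Reynolds and Rayleigh numbers are small and the weights of the controls in the cost functional are large enough. Nonuniqueness for general nonlinear tracking problems is studied in [6].

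The setting of [5] suggests a question at the other end of the range of weights. *If heat costs nothing, how closely can it make a steady flow follow a given velocity field?* In three dimensions there is an evident obstruction. Buoyancy is vertical, so no thermal control enters the equation for the vertical vorticity.

The controllability results closest to this question concern evolution problems. They include local null controllability of the Navier–Stokes equations by a one-component force [7] and global approximate controllability of planar periodic Boussinesq flows by a temperature control [8]. They do not tell which flows can be held stationary. In another direction, oscillations of weak Euler flows are described in [9, 10], and steady Navier–Stokes flows have been constructed by convex integration [11, 12]. In particular, Zhao [11] approximates localized periodic solenoidal fields in $L^r$, $r<2$, by unforced distributional solutions. Such solutions do not belong to $H^1$ unless they are constant, so they are not states of the control problems in [1–5]. All flows constructed below are ordinary $H^1$ solutions of the boundary value problem.

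The aim of this paper is to answer the question for an unconstrained distributed source. We show that the obstruction disappears in $L^r$ for $r<2$, and we compute its exact price for $2\le r\le4$. The usual quadratic functional therefore lies precisely at the threshold. The mechanism is that heat can drive arbitrarily fine convection cells, whose Reynolds stress supplies the missing horizontal force. The use of oscillations and the quadratic term to gain control directions goes back to Agrachev and Sarychev [13]. Our laminates and the relaxation by a nonnegative stress are adapted from [9, 10].

The paper is arranged as follows. Section 2 contains the boundary value problem and auxiliary facts. In Section 3 the control problem is stated and the basic approximation theorem is proved. Velocity tracking, localized sources, and the example of the ball are treated in Section 4. Section 5 deals with functionals containing derivatives of the velocity.

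## 2. Statement of the Boundary Value Problem

Let $e_3$ be the upward unit vector. We study the model

$$-\nu\Delta u+(u\cdot\nabla)u+\nabla p=\mathbf f+\beta Te_3,\qquad \operatorname{div}u=0\quad\text{in }\Omega,\tag{2.1}$$

$$-\lambda\Delta T+u\cdot\nabla T=f\quad\text{in }\Omega,\tag{2.2}$$

$$u=g\ \text{ on }\Gamma,\qquad T=\psi\ \text{ on }\Gamma_D,\qquad \lambda(\partial_nT+\alpha T)=\chi\ \text{ on }\Gamma_N.\tag{2.3}$$

Here $u$, $p$, $T$ are the velocity, pressure, and temperature, and $\nu,\lambda,\beta$ are positive constants. Two conditions are imposed throughout:

(i) $\Omega\subset\mathbb R^3$ is a bounded domain with Lipschitz boundary $\Gamma$, $\Gamma_N=\Gamma\setminus\Gamma_D$, and $\operatorname{meas}\Gamma_D>0$;

(ii) $\mathbf f\in H^{-1}(\Omega)^3$, $\psi\in H^{1/2}(\Gamma_D)$, $\chi,\alpha\in L^2(\Gamma_N)$, $\alpha\ge0$, and $g\in H^{1/2}(\Gamma)^3$ has zero flux through each component of $\Gamma$ and satisfies $g\cdot n=0$ on $\Gamma_N$.

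We write $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$, and $\|\cdot\|$, $\|\cdot\|_1$, $|\cdot|_4$ for the norms of $L^2(\Omega)$, $H^1(\Omega)$, $L^4(\Omega)$. Set

$$V_g=\{v\in H^1(\Omega)^3:\operatorname{div}v=0,\ v|_\Gamma=g\},\qquad V=V_0,\qquad V_h=\{\xi\in V:\xi_3=0\},$$

and $\mathcal T=\{S\in H^1(\Omega):S|_{\Gamma_D}=0\}$. The norm of $V^*$ is $\|\cdot\|_*$. Let $\mathbb S$ be the space of symmetric matrix fields in $L^2(\Omega)$, and $\mathbb S_+$ the cone of positive semidefinite ones. Put

$$a\circ b=a\otimes b+b\otimes a,\qquad E(v)=\nabla v+(\nabla v)^{\top},\qquad M^+=M+|M|\,\mathrm{Id},$$

where $|M|$ is the pointwise operator norm. We define operators with values in $V^*$ by

$$\langle Av,\varphi\rangle=(\nabla v,\nabla\varphi),\qquad\langle DM,\varphi\rangle=(M,\nabla\varphi),\qquad\langle BT,\varphi\rangle=\beta(T,\varphi_3),$$

$$N(v)=\nu Av-D(v\otimes v)-\mathbf f,\qquad L_vz=\nu Az-D(v\circ z).$$

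Then $Av=DE(v)$. For $M\in\mathbb S$ we have $M^+\in\mathbb S_+$ and $DM^+=DM$. Also

$$N(v+z)=N(v)+L_vz-D(z\otimes z).\tag{2.4}$$

A weak solution of (2.1)–(2.3) is a pair $(u,T)\in V_g\times H^1(\Omega)$ such that $N(u)=BT$ and

$$\lambda(\nabla T,\nabla S)+\lambda(\alpha T,S)_{\Gamma_N}+(u\cdot\nabla T,S)=(f,S)+(\chi,S)_{\Gamma_N}\quad\forall S\in\mathcal T,\qquad T|_{\Gamma_D}=\psi.\tag{2.5}$$

The pressure is recovered in the usual way. A weak solution exists for every $f\in L^2(\Omega)$ [5, Theorem 2.2].

**Lemma 2.1.** *Under conditions (i), (ii) the following assertions hold.*

*(a) For every $\rho\in V^*$ there is $R\in\mathbb S_+$ with $DR=\rho$ and $\|R\|\le C\|\rho\|_*$.*

*(b) For every $v\in V_g$ the operator $L_v:V\to V^*$ is a compact perturbation of $\nu A$. There is a solenoidal $\varphi\in C_0^\infty(\Omega)^3$ such that $L_{v+\sigma\varphi}$ is invertible for all but finitely many $\sigma\in[0,1]$.*

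*(c) For $u\in V_g$ and $f=0$, problem (2.5) has a unique solution $\Theta(u)$. On $L^4$-bounded subsets of $V_g$ the map $\Theta$ is bounded and Lipschitz from $L^4$ to $H^1$. For each $u$ there is a linear map $\Theta'(u)$ such that, for $z\in V$ with $|z|_4\le1$,*
$$\|\Theta'(u)z\|_1\le C|z|_4,\qquad\|\Theta(u+z)-\Theta(u)-\Theta'(u)z\|_1\le C|z|_4^2.$$

*Proof.* (a) Write $\rho=Ah$ with $h\in V$ and take $R=E(h)^+$.

(b) Compactness follows from that of the embedding $V\subset L^4$. Hopf's lemma [14, Chapter IV, Lemma 2.3] gives $v_*\in V_g$ with $|((z\cdot\nabla)v_*,z)|\le(\nu/2)\|\nabla z\|^2$ on $V$. Hence

$$\langle L_{v_*}z,z\rangle\ge(\nu/2)\|\nabla z\|^2\quad\forall z\in V.\tag{2.6}$$

Choose $\varphi$ so close to $v_*-v$ in $V$ that $L_{v+\varphi}$ is invertible, and apply the analytic Fredholm theorem to the affine family $L_{v+\sigma\varphi}$.

(c) We have $(u\cdot\nabla S,S)=0$ for $S\in\mathcal T$, so the form in (2.5) is coercive on $\mathcal T$ uniformly in $u$. Moreover, $|(u\cdot\nabla T,S)|\le C|u|_4\|T\|_1\|S\|_1$. This gives existence, uniqueness, and boundedness. The difference $\Theta(u+z)-\Theta(u)$ solves the problem with velocity $u$, zero boundary data, and source $-z\cdot\nabla\Theta(u+z)$, which gives the Lipschitz bound. Define $\Theta'(u)z$ by the source $-z\cdot\nabla\Theta(u)$ and subtract. ∎

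Denote by $\mathcal A$ the set of velocities of all weak solutions as $f$ ranges over $L^2(\Omega)$. We call them *attainable*. Let

$$W=\{B\tau:\tau\in C_0^\infty(\Omega)\}\subset V^*.$$

The annihilator of $W$ is $V_h$. Therefore its closure $\overline W$ consists of the functionals vanishing on $V_h$, and

$$\mathcal A\subset\mathcal E:=\{u\in V_g:\langle N(u),\xi\rangle=0\ \ \forall\xi\in V_h\}=\{u\in V_g:N(u)\in\overline W\}.\tag{2.7}$$

For $\xi=\operatorname{rot}(\Phi e_3)$ with $\Phi\in C_0^\infty(\Omega)$, the identity in (2.7) is the vertical vorticity equation.

We also need a sufficient condition for attainability. Fix $\eta_n\in C_0^\infty(\Omega)$ with $\|1-\eta_n\|\to0$ and put $H_n(u)=B((1-\eta_n)\Theta(u))$. Since $\|B((1-\eta_n)S)\|_*\le C\|1-\eta_n\|\|S\|_1$, both the supremum and the $L^4$-Lipschitz constant of $H_n$ tend to zero on $L^4$-bounded subsets of $V_g$.

**Lemma 2.2.** *If $u\in V_g$ and $N(u)-H_n(u)\in W$ for some $n$, then $u\in\mathcal A$.*

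*Proof.* We have $N(u)=BT$ with $T=(1-\eta_n)\Theta(u)+\tau$ and $\tau\in C_0^\infty(\Omega)$. The difference $T-\Theta(u)$ has compact support, and (2.5) holds with

$$f=(-\lambda\Delta+u\cdot\nabla)\tau+2\lambda\nabla\eta_n\cdot\nabla\Theta(u)+\Theta(u)(\lambda\Delta\eta_n-u\cdot\nabla\eta_n)\in L^2(\Omega).\qquad∎$$

Finally, for an open set $U\subset\Omega$ we introduce the poloidal fields

$$\mathcal P(U)=\{w=\nabla\partial_3\Phi-(\Delta\Phi)e_3:\Phi\in C_0^\infty(U)\}\subset V.$$

Their viscous force is vertical up to a gradient, so buoyancy can cancel it exactly:

$$\nu Aw=B(\nu\beta^{-1}\Delta^2\Phi)\in W.\tag{2.8}$$

## 3. Statement of the Control Problem and Its Relaxation

Let $Q\subset\Omega$ be open and nonempty. As in [5], the cost functionals are

$$I_1(u)=\|u-v_d\|^2_{L^2(Q)},\qquad I_2(u)=\|u-v_d\|^2_{H^1(Q)},\qquad I_3(u)=\|\operatorname{rot}u-\zeta_d\|^2_{L^2(Q)}.$$

For $\mu>0$ we consider the problem

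$$I_k(u)+\mu\|f\|^2\to\inf,\qquad (u,T)\text{ is a weak solution},\quad f\in L^2(\Omega).\tag{3.1}$$

It is solvable [5, Theorem 3.1], and its value decreases to $\inf_{\mathcal A}I_k$ as $\mu\downarrow0$. Our task is to find these limits and, more generally, the numbers

$$d_r=\inf_{u\in\mathcal A}\|u-v_d\|_{L^r(Q)},\qquad v_d\in L^r(Q)^3,\quad1\le r\le4.$$

A pair $(v,R)\in V_g\times\mathbb S_+$ is called *balanced* if $N(v)-DR\in\overline W$, that is,

$$\nu(\nabla v,\nabla\xi)-(v\otimes v+R,\nabla\xi)=\langle\mathbf f,\xi\rangle\quad\forall\xi\in V_h.\tag{3.2}$$

A *mixture* is a finite family of fields $a_j\in L^4(\Omega)^3$ with measurable weights $t_j(x)\ge0$, $\sum t_j=1$. The $a_j$ need not be solenoidal. The mean and the stress of the mixture are

$$v=\sum_jt_ja_j,\qquad R=\sum_jt_j(a_j-v)\otimes(a_j-v).$$

A sequence $u_n$ *realizes* the mixture if there are measurable partitions $\{\Omega_{n,j}\}_j$ of $\Omega$ such that

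$$1_{\Omega_{n,j}}\overset{*}{\rightharpoonup}t_j\ \text{ in }L^\infty(\Omega),\qquad\Big|u_n-\sum_j1_{\Omega_{n,j}}a_j\Big|_4\to0.$$

In this case $u_n\rightharpoonup v$ in $L^4$ and $u_n\otimes u_n\rightharpoonup v\otimes v+R$ in $L^2$. Moreover, for every $Q$, $1\le r\le4$, and $v_d\in L^r(Q)^3$,

$$\int_Q|u_n-v_d|^r\,dx\to\sum_j\int_Qt_j|a_j-v_d|^r\,dx.\tag{3.3}$$

We shall realize mixtures first by poloidal fields and then by exact solutions.

**Lemma 3.1.** *Every mixture with zero mean is realized by a sequence in $\mathcal P(\Omega)$. If all $a_j$ vanish outside a compact subset of an open set $\omega\subset\Omega$, the sequence can be taken in $\mathcal P(\omega)$.*

*Proof.* Suppose first that $t_j,a_j$ are constant. We claim that for every open $U\subset\Omega$ and $\varepsilon>0$ there are $w\in\mathcal P(U)$ and disjoint open sets $U_j\subset U$, covering $U$ up to a null set, with

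$$|\operatorname{meas}U_j-t_j\operatorname{meas}U|<\varepsilon,\qquad\Big\|w-\sum_j1_{U_j}a_j\Big\|_{L^4(U)}<\varepsilon.\tag{3.4}$$

Zero weights may be discarded, and for one vector we take $w=0$.

For two vectors write $a_1=(1-t)a$, $a_2=-ta$, where $t=t_1$. After an arbitrarily small change of $a$ we have $a\cdot e_3\ne0$. Let $k\perp a$ be a unit vector in a plane containing $a$ and $e_3$. Then

$$c(k_3k-e_3)=a,\qquad c=-|a|^2/(a\cdot e_3).$$

Let $h_0$ be the 1-periodic function equal to $1-t$ on $(0,t)$ and to $-t$ on $(t,1)$. A mollification $h$ of $h_0$ has zero mean, so $h=b''$ with $b$ smooth and periodic. For $\eta\in C_0^\infty(U)$, the potential $\Phi=cn^{-2}\eta(x)b(nk\cdot x)$ gives

$$w=\eta(x)h(nk\cdot x)a+O(1/n)$$

uniformly in $x$. Let $U_1,U_2$ be the subsets of $U$ where the fractional part of $nk\cdot x$ lies in $(0,t)$ and in $(t,1)$. Take $\eta$ close to $1$ and $h$ close to $h_0$ in $L^4$, and then $n$ large. The weak convergence of rapidly oscillating periodic functions to their means yields (3.4).

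For more vectors put $a'=(1-t_1)^{-1}\sum_{j\ge2}t_ja_j$. Apply the two-vector case to $a_1,a'$, obtaining sets $U_1,U'$. In $U'$ apply the induction hypothesis to the vectors $a_j-a'$ with weights $t_j/(1-t_1)$, $j\ge2$. The sum of the two poloidal fields proves the claim.

In the general case let $P_n$ be averaging over the dyadic cubes of side $2^{-n}$ contained in $\Omega$, with value zero outside these cubes. Since $\sum t_ia_i=0$,

$$a_j^n:=P_na_j-\sum_i(P_nt_i)(P_na_i)\to a_j\quad\text{in }L^4.$$

In each cube $U$ apply (3.4) to $P_nt_j$, $a_j^n$ with $\varepsilon=n^{-1}\operatorname{meas}U$, and take $w=0$ if all $a_j^n$ vanish there. Add the fields over the cubes and assign the uncovered part of $\Omega$ to $\Omega_{n,1}$. The $L^4$ error tends to zero. Also $|P_n(1_{\Omega_{n,j}}-t_j)|\le1/n$, which gives the weak-* convergence. The assertion about $\omega$ holds for large $n$. ∎

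**Lemma 3.2.** *Let $L:V\to V^*$ be an isomorphism, $w_n\rightharpoonup0$ in $L^4$, and $\rho_n\rightharpoonup0$ in $V^*$. Let $G_n:\{z\in V:|z|_4\le1\}\to V^*$ be continuous in the $L^4$ norm, with $\|G_n(z)\|_*\le C|z|_4^2+\varepsilon_n$ and $\varepsilon_n\to0$. Then for large $n$ the equation*

$$Lz=\rho_n+D(w_n\circ z)+G_n(z)\tag{3.5}$$

*has a solution $z_n\in V$, with $|z_n|_4\to0$.*

*Proof.* Write (3.5) as $z=\Psi_n(z)$. There is $C_1$ such that $\|\Psi_n(z)\|_1\le C_1$ for all $n$ and $|z|_4\le1$. For $\delta\le1$ the set

$$\mathcal K_\delta=\{z\in V:\|z\|_1\le C_1,\ |z|_4\le\delta\}$$

is convex and compact in $L^4$, and $\Psi_n$ is continuous on it. Furthermore,

$$\kappa_n:=\sup_{z\in\mathcal K_1}\big|L^{-1}(\rho_n+D(w_n\circ z))\big|_4\to0.$$

Indeed, any sequence $z_n\in\mathcal K_1$ has a subsequence converging in $L^4$. Along it $w_n\circ z_n\rightharpoonup0$ in $L^2$, and $L^{-1}:V^*\to L^4$ is compact.

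On $\mathcal K_\delta$ we thus have $|\Psi_n(z)|_4\le\kappa_n+C_2(\delta^2+\varepsilon_n)$. For $\delta=2(\kappa_n+C_2\varepsilon_n)$ and large $n$, the map $\Psi_n$ sends $\mathcal K_\delta$ into itself. Schauder's theorem gives $z_n$. ∎

Now take a mixture whose mean and stress form a balanced pair $(v,R)$. Assume first that $L_v$ is invertible. By Lemma 3.1 there are $w_n\in\mathcal P(\Omega)$ realizing the mixture $(t_j,a_j-v)$. Then $w_n\rightharpoonup0$ in $L^4$ and $w_n\otimes w_n\rightharpoonup R$ in $L^2$. Choose $y_n\in W$ with $y_n\to N(v)-DR$. We seek $u=v+w_n+z$, $z\in V$, satisfying

$$N(u)-H_n(u)=\nu Aw_n+y_n.\tag{3.6}$$

By (2.4) this is equation (3.5) with $L=L_v$ and

$$\rho_n=y_n-N(v)+D(v\circ w_n+w_n\otimes w_n),\qquad G_n(z)=D(z\otimes z)+H_n(v+w_n+z).$$

The hypotheses of Lemma 3.2 hold. The fields $u_n=v+w_n+z_n$ realize the mixture, and they are attainable by (2.8), (3.6), and Lemma 2.2.

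If $L_v$ is not invertible, take $\varphi$ from Lemma 2.1(b). We have

$$N(v+\sigma\varphi)-N(v)=DM_\sigma^+,\qquad M_\sigma=\sigma\nu E(\varphi)-\sigma v\circ\varphi-\sigma^2\varphi\otimes\varphi.\tag{3.7}$$

Let $c_1,c_2,c_3$ be the columns of $(3M_\sigma^+)^{1/2}$, so that $|c_i|_4=O(\sigma^{1/2})$. Replace each $a_j$ by the six fields $a_j+\sigma\varphi\pm c_i$ with weights $t_j/6$. The new mixture has mean $v+\sigma\varphi$ and stress $R+M_\sigma^+$, and this pair is balanced. For all sufficiently small $\sigma>0$ it is therefore realized by a sequence in $\mathcal A$. Unite the six sets belonging to each $j$ and take a diagonal sequence as $\sigma\to0$. This is possible because the weak-* topology is metrizable on bounded subsets of $L^\infty$.

We arrive at the basic result of the paper.

**Theorem 3.3.** *Let conditions (i), (ii) hold. Every mixture whose mean and stress form a balanced pair is realized by a sequence of attainable velocities.*

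*Remark 3.4.* Conversely, suppose a mixture with mean in $V_g$ is realized by attainable velocities. Passing to the limit in (2.7) gives (3.2) for smooth compactly supported $\xi\in V_h$. If $\Omega$ is convex, dilation and mollification show that such fields are dense in $V_h$. In that case balance is also necessary.

## 4. Limit Values of Velocity Tracking-Type Cost Functionals

We begin with $r<2$. Let $v\in V_g$ be arbitrary. By Lemma 2.1(a) there is $R\in\mathbb S_+$ with $DR=N(v)$, so $(v,R)$ is balanced. Let $c_i$ be the columns of $(3R)^{1/2}$. For $0<\delta<1$ consider the mixture

$$v\ \text{ with weight }1-\delta,\qquad v\pm\delta^{-1/2}c_i\ \text{ with weights }\delta/6,\quad i=1,2,3.\tag{4.1}$$

Its mean is $v$ and its stress is $R$. Theorem 3.3 and (3.3) give $u_n\in\mathcal A$ with

$$\int_\Omega|u_n-v|^r\,dx\to\frac{\delta^{1-r/2}}3\sum_i\int_\Omega|c_i|^r\,dx,\qquad1\le r\le4.\tag{4.2}$$

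A diagonal sequence with $\delta\to0$ is bounded in $L^2$ and converges to $v$ in $L^1$. Interpolation completes the proof of the next theorem.

**Theorem 4.1.** *Let conditions (i), (ii) hold. For every $v\in V_g$ there is a sequence of attainable velocities converging to $v$ weakly in $L^2(\Omega)$ and strongly in $L^r(\Omega)$ for all $1\le r<2$. In particular,*
$$d_r=\inf_{v\in V_g}\|v-v_d\|_{L^r(Q)},\qquad1\le r<2.$$

Let now $2\le r\le4$. We shall show that

$$d_r^2=\inf\Big\{\big\|\,|v-v_d|^2+\operatorname{tr}R\,\big\|_{L^{r/2}(Q)}:\ (v,R)\text{ is balanced}\Big\}.\tag{4.3}$$

The inequality $\ge$ holds because $(u,0)$ is balanced for $u\in\mathcal A$. The square roots of both sides are 1-Lipschitz functions of $v_d\in L^r(Q)^3$. For the opposite inequality we may therefore assume that $v_d$ is bounded, and extend it by zero to $\Omega$.

Fix a balanced pair and put $m=v-v_d$, $\vartheta=\operatorname{tr}R$. Where $\vartheta>0$, normalization of the columns of $R^{1/2}$ gives

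$$R=\vartheta\sum_{i=1}^3q_i\,k_i\otimes k_i,\qquad|k_i|=1,\quad q_i\ge0,\quad\sum q_i=1,$$

with measurable $q_i,k_i$. Let $s_i^-<0<s_i^+$ be the roots of $s^2+2(m\cdot k_i)s-\vartheta=0$. Form the mixture

$$a_i^\pm=v+s_i^\pm k_i,\qquad t_i^\pm=q_i\frac{|s_i^\mp|}{s_i^+-s_i^-}.$$

Where $\vartheta=0$ take $a_i^\pm=v$ with equal weights. The mean is $v$. The stress is $R$, since $s_i^+|s_i^-|=\vartheta$. Finally,

$$|a_i^\pm-v_d|^2=|m|^2+\vartheta,$$

which also shows that $a_i^\pm\in L^4$. Theorem 3.3 and (3.3) now yield (4.3).

In the variables $v$ and $M=v\otimes v+R$, problem (4.3) is convex. Indeed, (3.2) is affine, the condition $M\ge v\otimes v$ is convex, and the expression under the norm is the affine function $\operatorname{tr}M-2v\cdot v_d+|v_d|^2$.

To see that $d_r$ is generically positive, fix a smooth nonzero $\xi\in V_h$ with compact support in $Q$. The quadratic polynomial

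$$v\mapsto\langle N(v),\xi\rangle=-\int_Q(\nu v\cdot\Delta\xi+v\otimes v:\nabla\xi)\,dx-\langle\mathbf f,\xi\rangle$$

is continuous on $L^2(Q)^3$ and vanishes on $\mathcal A$. By (2.4) and (2.6) it is not constant on the line $v_*+\mathbb R\xi\subset V_g$. Its zero set is therefore closed and has empty interior in the closure of $V_g$ in $L^r(Q)^3$. These arguments establish the following theorem.

**Theorem 4.2.** *Let conditions (i), (ii) hold, $2\le r\le4$, and $v_d\in L^r(Q)^3$. Then $d_r^2$ equals the value of the convex problem (4.3). The attainable velocities are nowhere dense in the closure of $V_g$ in $L^r(Q)^3$.*

*Remark 4.3.* For $1\le r\le4$, every minimizer of $I(u)=\int_Q|u-v_d|^r\,dx$ on $\mathcal A$ that is local in the $L^4(\Omega)$ topology of velocities is global. Indeed, the mixture of $u^0,u^1\in\mathcal A$ with constant weights $1-t,t$ satisfies (3.2). For a realizing sequence in $\mathcal A$ we have $|u_n-u^0|_4^4\to t|u^1-u^0|_4^4$ and $I(u_n)\to(1-t)I(u^0)+tI(u^1)$. If $I(u^1)<I(u^0)$, small $t$ contradicts local minimality of $u^0$.

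For $I_1$ we obtain a dual formula by the perturbation method [15]. Put

$$\Xi=\{\xi\in V_h:E(\xi)\le1_Q\,\mathrm{Id}\ \text{ a.e. in }\Omega\}.$$

For $\rho\in V_h^*$ let $F(\rho)$ be the infimum of $I_1(v)+\int_Q\operatorname{tr}R\,dx$ over $(v,R)\in V_g\times\mathbb S_+$ with $(N(v)-DR)|_{V_h}=\rho$. The function $F$ is nonnegative, and the change of variables above shows that it is convex. By Lemma 2.1(a) it is bounded on bounded sets. Hence it is continuous and has a subgradient $-2\xi\in V_h$ at zero. Since $F(0)=d_2^2$, we obtain

$$I_1(v)+2\langle N(v),\xi\rangle+\big(R,\,1_Q\mathrm{Id}-E(\xi)\big)\ge d_2^2\qquad\forall v\in V_g,\ R\in\mathbb S_+.$$

Varying $R$ shows that $\xi\in\Xi$, and we may then set $R=0$. On the other hand, $\langle N(u),\xi\rangle=0$ for all $u\in\mathcal A$ and $\xi\in V_h$. Consequently,

$$d_2^2=\max_{\xi\in\Xi}\ \inf_{v\in V_g}\big\{I_1(v)+2\langle N(v),\xi\rangle\big\}.\tag{4.4}$$

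Suppose in addition that

(iii) $Q$ is a Lipschitz domain, $\overline Q\subset\Omega$, and $\Omega\setminus\overline Q$ is connected.

For $\xi\in\Xi$ the matrix $E(\xi)$ is traceless and nonpositive outside $Q$, so it vanishes there. Thus $\xi$ is a rigid motion in $\Omega\setminus\overline Q$. Having zero trace on $\Gamma$, it is zero there. The expression in braces in (4.4) then depends only on $v|_Q$. Every solenoidal field in $H^1(Q)^3$ extends to an element of $V_g$, since $H^{1/2}$ data of zero total flux on $\partial(\Omega\setminus\overline Q)$ have a solenoidal $H^1$ extension [14, Chapter I, Lemma 2.2]. This gives the next result.

**Theorem 4.4.** *Under conditions (i), (ii), the value of problem (3.1) for $I_1$ converges to (4.4) as $\mu\downarrow0$. If (iii) also holds, this limit does not depend on the boundary velocity $g$.*

We next localize the source. Let $u_0$ be the velocity of a solution with $f=0$, so that $N(u_0)=B\Theta(u_0)$. Call this solution *nondegenerate* if $L_{u_0}-B\Theta'(u_0)$ is invertible. The state of rest with homogeneous data is an example.

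Assume nondegeneracy, let $\omega\subset\Omega$ be open, and let $\varphi\in C_0^\infty(\omega)^3$ be solenoidal. Put $v=u_0+\sigma\varphi$. By the analytic Fredholm theorem, $L=L_v-B\Theta'(u_0)$ is invertible for values of $\sigma$ arbitrarily close to 1. Formula (3.7), applied at $u_0$, gives $N(v)=N(u_0)+DR$ with $R\in\mathbb S_+$ compactly supported in $\omega$. Subtract $v$ from the fields in (4.1) and realize the resulting mixture by $w_n\in\mathcal P(\omega)$. The equation

$$N(v+w_n+z)=\nu Aw_n+B\Theta(u_0+z)$$

has the form (3.5) with $\rho_n=D(v\circ w_n+w_n\otimes w_n-R)$ and

$$G_n(z)=D(z\otimes z)+B\big(\Theta(u_0+z)-\Theta(u_0)-\Theta'(u_0)z\big).$$

Lemmas 2.1(c) and 3.2 give solutions $z_n\to0$ in $L^4$. By (2.8), $\nu Aw_n=B\tau_n$ with $\tau_n\in C_0^\infty(\omega)$. The pair $u_n=v+w_n+z_n$, $T_n=\Theta(u_0+z_n)+\tau_n$ is a weak solution with the source

$$f_n=(\sigma\varphi+w_n)\cdot\nabla\Theta(u_0+z_n)+(-\lambda\Delta+u_n\cdot\nabla)\tau_n\in L^2(\Omega),$$

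which is supported in $\omega$. Relation (4.2) still holds. Letting $n\to\infty$, $\delta\to0$, and $\sigma\to1$ in this order, we obtain a local form of Theorem 4.1.

**Theorem 4.5.** *Let conditions (i), (ii) hold, and let $u_0$ be the velocity of a nondegenerate solution with $f=0$. For every open $\omega\subset\Omega$, every solenoidal $\varphi\in C_0^\infty(\omega)^3$, and $1\le r<2$, the field $u_0+\varphi$ is an $L^r(\Omega)$ limit of velocities maintained by sources supported in $\omega$.*

We close the section with an explicit example:

$$\Omega=Q=\{|x|<\ell\},\quad\Gamma_D=\Gamma,\quad\mathbf f=0,\quad g=0,\quad\psi=0,\quad v_d=\varpi K,\quad K=e_3\times x.\tag{4.5}$$

Here $\varpi>0$, and we put $\mathrm{Re}=\varpi\ell^2/\nu$. The field

$$\xi_0=\frac{\varpi}{10\nu}(\ell^2-|x|^2)K\in V_h$$

satisfies $-\nu\Delta\xi_0=v_d$ and $E(\xi_0)=-\frac{\varpi}{5\nu}\,x\circ K$. The eigenvalues of $E(\xi_0)$ are $0$ and $\pm\varpi|x||K|/(5\nu)$. Hence $\xi_0\in\Xi$ exactly when $\mathrm{Re}\le5$. Testing (2.7) with $\xi_0$ gives

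$$I_1(u)-I_1(0)=\big((\mathrm{Id}-E(\xi_0))u,u\big)\qquad\forall u\in\mathcal A.$$

For $\mathrm{Re}\le5$ this is positive unless $u=0$. Sufficient conditions of this kind for global optimality are familiar from semilinear problems [16]. Formula (4.4) shows that the present condition is also necessary.

Indeed, suppose that $d_2^2=I_1(0)$, and let $\xi\in\Xi$ be a maximizer in (4.4). The inner infimum is then attained at $v=0$. Differentiation gives $\nu(\nabla\varphi,\nabla\xi)=(v_d,\varphi)$ for all $\varphi\in V$. Therefore $\xi=\xi_0$ and $\mathrm{Re}\le5$.

No axisymmetric $u\in\mathcal A$ improves on rest. To prove this, note that $T\in L^6$, so Stokes regularity in the ball gives $u\in W^{2,6}\subset C^1(\overline\Omega)$. The axisymmetric function $\gamma=K\cdot u$ vanishes on $\Gamma$ and on the axis, and $\gamma K\in V_h$. Axisymmetry gives $(K\cdot\nabla)u=e_3\times u$, whence $E(u)K=\nabla\gamma+2e_3\times u$. Let $\varrho$ be the distance to the axis. Testing (2.7) with $\gamma K$, we find

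$$0=\nu\|\nabla\gamma\|^2-2\nu\int_\Omega\varrho^{-1}\gamma\,\partial_\varrho\gamma\,dx-(u\cdot\nabla\gamma,\gamma)=\nu\|\nabla\gamma\|^2.$$

Thus $(u,v_d)=0$ and $I_1(u)\ge I_1(0)$. If $\mathrm{Re}>5$ and $\mu$ is small, the value of (3.1) is less than $I_1(0)$. An optimal velocity then cannot be axisymmetric, and its rotations give a continuum of solutions.

Finally, take $v=\eta(|x|)v_d$, where $\eta$ decreases smoothly from 1 to 0 near $\ell$. The field $(v\cdot\nabla)v$ differs from the gradient $-\varpi^2\eta^2x$ by a vertical field. Hence $(v,\nu E(v)^+)$ is balanced, and the trace of its stress is $3\nu\varpi|\eta'||K|$. Shrinking the transition layer in (4.3) gives $d_2^2\le3\pi^2\nu\varpi\ell^3$, while $\|v_d\|^2=8\pi\varpi^2\ell^5/15$. We collect these facts.

**Theorem 4.6.** *Consider problem (3.1) for $I_1$ with the data (4.5). If $\mathrm{Re}\le5$, its only solution for every $\mu>0$ is $u=0$, $T=0$, $f=0$. If $\mathrm{Re}>5$, then $d_2<\|v_d\|$, and for all sufficiently small $\mu$ there is a continuum of solutions, none with an axisymmetric velocity. In all cases $d_2^2\le\frac{45\pi}{8\,\mathrm{Re}}\|v_d\|^2$.*

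## 5. Limit Values of Gradient and Vorticity Tracking-Type Cost Functionals

For $I_2$ and $I_3$ we need the closure of $\mathcal A$ in $H^1$. We shall show that it is $\mathcal E$. The difficulty lies at those points where the linearization of (2.7) is not surjective.

Fix $v\in\mathcal E$ and put $L=L_v$. Since $L$ is Fredholm, $Y=L(V)+W$ is closed and has finite codimension in $V^*$. Let $Z\subset V$ be its annihilator, so that restriction to $Z$ identifies $V^*/Y$ with $Z^*$. Choose a finite-dimensional $W_1\subset W$ with $L(V)+W_1=Y$, and a bounded linear map $\Lambda:Y\to V$ with $L\Lambda\rho-\rho\in W_1$. Set

$$\mathcal N=\{h\in V:Lh\in W\},\qquad q(h)=D(h\otimes h)|_Z\in Z^*.$$

We first construct a finite-dimensional $\mathcal N_1\subset\mathcal N$ and $h_*\in\mathcal N_1$ such that

$$q(h_*)=0,\qquad q'(h_*)\mathcal N_1=Z^*.\tag{5.1}$$

If $Z=\{0\}$, take $\mathcal N_1=\{0\}$. Otherwise observe that for $w\in\mathcal P(\Omega)$ we have $D(v\circ w)=\nu Aw-Lw\in Y$, and

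$$h=w+\Lambda D(v\circ w)\in\mathcal N.$$

If $w_n\rightharpoonup0$ in $L^4$, the corresponding differences $h_n-w_n$ tend to zero weakly in $V$ and strongly in $L^4$. By Lemmas 2.1(a) and 3.1, every $\pi\in Z^*$ is therefore a limit of $q(h_n)$ with $h_n\in\mathcal N$ and $h_n\rightharpoonup0$ in $L^4$.

Let $\pi_1,\dots,\pi_k$ be a basis of $Z^*$ and $\pi_0=-\sum_{i\ge1}\pi_i$. Choose $h^0,\dots,h^k$ successively, far enough along the corresponding sequences. Then all $q(h^i)-\pi_i$ and all $D(h^i\circ h^j)|_Z$, $i\ne j$, are as small as we please. The quadratic map $c\mapsto\sum c_i^2\pi_i$ has a zero with surjective derivative at $(1,\dots,1)$. By the implicit function theorem, the nearby quadratic map $c\mapsto q(\sum c_ih^i)$ also has such a zero. This proves (5.1) with $\mathcal N_1=\operatorname{span}\{h^i\}$.

Now define on $\mathbb R\times\mathcal N_1\times V\times W_1$ the map

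$$\mathcal F(t,h,z,y)=Lz-D\big((h+tz)\otimes(h+tz)\big)-y.$$

By (5.1) it vanishes at some point $(0,h_*,z_*,y_*)$, and its derivative in $(h,z,y)$ there is onto $V^*$. Hence $\mathcal F=\rho$ has a solution $(h,z,y)$ depending smoothly on small $(t,\rho)$. For $u(t,\rho)=v+th+t^2z$, identity (2.4) gives

$$N(u(t,\rho))-N(v)-t^2\rho=tLh+t^2y\in W,\qquad\|u(t,\rho)-v\|_1\le C|t|.$$

Fix a small $t>0$ and take $y_n\in W$ with $y_n\to N(v)$. For large $n$ the map

$$\rho\mapsto t^{-2}\big(y_n-N(v)+H_n(u(t,\rho))\big)$$

is a contraction of a small closed ball about zero in $V^*$ into itself. At its fixed point $N(u)-H_n(u)\in W$, so $u\in\mathcal A$ by Lemma 2.2. Since $t$ is arbitrarily small, $v$ lies in the $H^1$ closure of $\mathcal A$.

The set $\mathcal E$ is sequentially weakly closed in $H^1$. For $Q=\Omega$ both $I_2$ and $I_3$ are coercive on $V_g$, because $\|\operatorname{rot}z\|=\|\nabla z\|$ on $V$. We have obtained the following result.

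**Theorem 5.1.** *Under conditions (i), (ii), the closure of $\mathcal A$ in $H^1(\Omega)^3$ is $\mathcal E$. For $k=2,3$ the value of problem (3.1) converges to $\inf_{\mathcal E}I_k$ as $\mu\downarrow0$. If $Q=\Omega$, this infimum is attained, and it is zero exactly when $v_d\in\mathcal E$ or $\zeta_d\in\operatorname{rot}\mathcal E$, respectively.*

*Remark 5.2.* In the planar problem a horizontal field $\xi\in V$ satisfies $\partial_1\xi_1=0$ and hence vanishes. The preceding proof applies with $Z=\{0\}$ and shows that $\mathcal A$ is dense in $V_g$ in the $H^1$ norm. The obstruction is thus three-dimensional.

Since $W^{1,r}$ does not embed in $L^2$ for $r<6/5$, one might expect an analogue of Theorem 4.1 for derivatives. There is none. Let $\mathbf f=0$ and choose a ball $U$ with $\overline U\subset Q$. Place the origin at its center and put $K=e_3\times x$. Testing (2.7) with $\eta(|x|)K$ shows that every $u\in\mathcal A$ satisfies the torque balance

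$$\int_{|x|=s}K\cdot\big(\nu E(u)-u\otimes u\big)n\,dS=0\tag{5.2}$$

for almost every $s$ less than the radius of $U$.

Suppose that $u_j\in\mathcal A$ and $u_j\to v$ in $W^{1,1}(U)$. Along a subsequence, the fields and their gradients converge in $L^1$ on almost every such sphere. On a two-dimensional sphere $W^{1,1}$ does embed in $L^2$. Therefore $v$ also satisfies (5.2).

By the extension result used for Theorem 4.4, there is $v\in V_g$ equal to $|x|^2K$ in $U$. For this field the integral in (5.2) equals $2\nu s\int_{|x|=s}|K|^2\,dS>0$. Finally, extension by zero and the Calderón–Zygmund inequality give $\|z\|_{W^{1,r}(\Omega)}\le C_r\|\operatorname{rot}z\|_{L^r(\Omega)}$ for $z\in V$ and $1<r\le2$. Our last theorem follows.

**Theorem 5.3.** *Let conditions (i), (ii) hold and $\mathbf f=0$. For every nonempty open $Q\subset\Omega$ there is $v\in V_g$ such that*

$$\inf_{u\in\mathcal A}\|u-v\|_{W^{1,1}(Q)}>0,\qquad\inf_{u\in\mathcal A}\|\operatorname{rot}u-\operatorname{rot}v\|_{L^r(\Omega)}>0\quad(1<r\le2).$$

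## 6. Conclusion

We have determined, under conditions (i), (ii), how accurately an unconstrained distributed heat source can make a steady three-dimensional flow track a target. Fine convection cells can create any mean velocity in $V_g$, but they carry kinetic energy. For $r<2$ this energy can be concentrated on sets so small that the functional does not register it. For $2\le r\le4$ it is charged according to the convex formula (4.3). For $I_2$ and $I_3$ the limit is the infimum under the constraint (2.7).

None of these limits depends on $\lambda,\beta,\alpha,\chi$, or $\psi$. In particular, adding the boundary controls $\chi,\psi$ of [5] to the source $f$ does not lower them. The absence of a bound on $f$ is essential: bounded sources give velocities bounded in $H^1$, whose weak limits stay in $\mathcal E$. Rates of convergence as $\mu\downarrow0$, and the corresponding question for boundary heating alone, are not settled here.
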